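# Optimal Parallel Flows: The Work and Round Complexity of Low-Rank Delta Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muca Cirone and Salvi evaluate a delta rule of length $L$, rank $R$ and dimension $d$ with $O(L^2Rd^2)$ operations in parallel time $O(LR+d)$. We determine the optimal cost. It is $LRd^{\omega-1+o(1)}$, where $\omega$ is the exponent of matrix multiplication, and it is attained in polylogarithmic depth. The lower bound allows arbitrary smooth gates and holds on every open set of DeltaNet inputs.

We then show that parallelism in time forces this cost even for one entry of the state, which takes $O(LRd)$ operations sequentially. If long chunks exchange short summaries for $D$ rounds, all but $2D$ of them must pay the full matrix multiplication cost, and a matching protocol exists. We also reduce the depth below that of the parallel scan for bounded drivers, and determine the cost of decoding.

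## 1 Introduction

### 1.1 Delta rules as matrix flows

Muca Cirone and Salvi [1] discretize a matrix-valued controlled differential equation to obtain the *low-rank delta rule*

$$
S_t=S_{t-1}(I+A_tB_t^\top)+\tilde A_tB_t^\top,\qquad o_t=S_tq_t,\qquad 1\le t\le L. \tag{1}
$$

Here $S_t\in\mathbb R^{d\times d}$, $A_t,\tilde A_t,B_t\in\mathbb R^{d\times R}$ and $q_t\in\mathbb R^d$. DeltaNet [2] has $R=1$, $A_t=-\beta_t\mathbf k_t$, $\tilde A_t=\beta_t\mathbf v_t$ and $B_t=\mathbf k_t$. DeltaProduct [3] makes $R$ such updates per token.

The *propagator* $\mathbb P=\prod_{t=1}^L(I+A_tB_t^\top)$ satisfies

$$
\mathbb P=I+\sum_tW_tB_t^\top,\qquad W_t=A_t+\sum_{j<t}W_jB_j^\top A_t. \tag{2}
$$

The final state is $S_L=S_0\mathbb P+\sum_tU_tB_t^\top$, where $U_t=\tilde A_t+\sum_{j<t}U_jB_j^\top A_t$. The main theorems of [1] solve for $W$ and $U$ by triangular inversion (**tensorInv**) and by a sweep over antidiagonals (**sigDelta**).

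### 1.2 Sequential and parallel algorithms

The chunkwise algorithm of Yang et al. [4], built on the WY representation [5], gives $O(LRd^2)$ operations. Recursive triangular inversion [6] and a parallel scan [7] make the depth polylogarithmic. Recent work treats the stability of the inversion [8] and the circuit depth at fixed $d$ [9].

Fast matrix multiplication lowers costs of this kind, as is known for quasiseparable matrices [10]. It is now known that $\omega\le 9/4$ [11]. Our theorems hold whatever the value of $\omega$.

### 1.3 Known lower bounds

Encoding one matrix product in (1) gives $\Omega(d^\omega)$, and reading the input gives $\Omega(LRd)$. Neither excludes savings over a long sequence. Such savings do occur in plain linear attention, whose final state is a single rectangular product.

Two earlier results are closest to ours. Saha, Xu, Ye and Yu [12] show that many softmax attention heads cost as much as many independent matrix products, using differentiation [13] and Schönhage's inequality [14]. We apply that strategy to the time segments of one recurrent head. Snir [15] proves a size–depth trade-off for a vector times a chain of matrices. His circuits are monotone, which excludes fast matrix multiplication and the subtractions in sigDelta. Our trade-off allows arbitrary smooth arithmetic and restricts communication instead.

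### 1.4 Contributions

Write $N=LR$.

- **Optimal work** (Theorem 3.1). The flow needs $\Omega(Nd^{\omega-1})$ operations. An algorithm assembled from the known tools of Section 1.2 matches this up to $d^\varepsilon$.
- **The price of parallelism** (Theorem 3.2). Even for one entry of the flow, $D$ rounds of communication let at most $2D$ chunks avoid that cost.
- **Depth below the scan** (Theorem 3.3). For bounded drivers, depth $O(\log L+\log^2d)$ suffices for any inverse-polynomial error.
- **Optimal decoding** (Theorem 3.4). The amortized cost per token is $d^2+Rd^{\omega-1+o(1)}$, up to constants.

| | Operations | Parallel time |
|---|---|---|
| tensorInv [1] | $O(L^2Rd^2+L^3R^3)$ | $O(L^2R+d)$ |
| sigDelta [1] | $O(L^2Rd^2)$ | $O(LR+d)$ |
| Chunks and scan [4, 6, 7] | $O(LRd^2)$ | $O(\log d\,\log N)$ |
| Theorem 3.1 | $O(LRd^{\omega-1+\varepsilon})$ and $\Omega(LRd^{\omega-1})$ | $O(\log d\,\log N)$ |
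| Theorem 3.3 (approximate) | $O(LRd^{\omega-1+\varepsilon})$ | $O(\log L+\log^2d)$ |

*Table 1. Costs for $R\le d$ and $N\ge40d$. The first two rows charge a contraction its length, and the others count circuit depth. Section 3.1 also gives a comparison under the first convention.*

## 2 Smooth circuits: a common model for flow algorithms

A *gate* applies a $C^\infty$ function, defined on an open subset of $\mathbb R^2$, to two earlier nodes or constants. The *nodes* of a circuit are its inputs and gates. Our algorithms use only $+,-,\times$, while our lower bounds allow all such gates.

We regard $\mathbb P$ as a map on either of two input manifolds.

- **General inputs.** The matrices $A_t,B_t$ are arbitrary.
- **DeltaProduct inputs.** Step $t$ has transition $\prod_{j=1}^R(I-\beta_{tj}\mathbf k_{tj}\mathbf k_{tj}^\top)$, with unit keys and $\beta_{tj}\in(0,2)$. We read this as a rank-one rule of length $N$.

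The lower bounds for $\mathbb P$ need correctness only on a nonempty open set. They therefore cover $\beta\in(0,1)$. They also cover circuits with finitely many sign tests, since these follow a single branch on some open set. Any algorithm for $S_L$ computes $\mathbb P$ when $S_0=I$ and $\tilde A=0$.

Throughout, $d\ge4$, $1\le R\le d$ and $N\ge40d$. We fix $\tau\in(\omega,3]$ and put $c=10^{-7}$. Constants in upper bounds may depend on $\tau$.

## 3 Optimal Parallel Flows

### 3.1 The cost of the low-rank delta rule

**Theorem 3.1.**

1. A circuit with $O(Nd^{\tau-1})$ gates and depth $O(\log d\,\log N)$ computes $S_L$ and all the $W_t,U_t,o_t$.
2. On any nonempty open set of inputs of either kind, a circuit computing $\mathbb P$ has at least $cNd^{\omega-1}$ gates. The same holds for computing all the $W_t$, and for computing just the sum of the first $\lfloor d/4\rfloor$ diagonal entries of $\mathbb P$.

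The proofs are in Appendices A.1 and A.3. With schoolbook products and the accounting of [1], the algorithm takes $O(Nd^2)$ operations, parallel time $O(d\log(N/d))$ and memory $O(Nd)$. The memory bound in [1] is $O(N^2+Nd+d^2)$.

For $N<40d$, one block of the algorithm suffices: it uses a triangular inversion of order $N$ and four rectangular products. Conversely, the case $A=0$ is already an arbitrary $d\times N$ by $N\times d$ product.

### 3.2 The price of parallelism in time

The rows of $S_t$ evolve independently, so $x^\top S_Ly$ costs only $O(Nd)$ operations sequentially. The scheme of [1] instead computes the entire flow of each chunk. We show that cheaper summaries cannot replace these flows, even when chunks interact.

Split the sequence into $M$ consecutive chunks of lengths $L_i$, and put $N_i=L_iR$. Worker $i$ holds the inputs of chunk $i$, and everyone knows $S_0,x,y$.

In each round of a *protocol*, all workers simultaneously append gates to their own circuits and publish the values of some nodes. The choice of gates, constants and published nodes may depend arbitrarily on the *transcript* of earlier rounds. The answer is an arbitrary function of the final transcript, so aggregation is free.

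Worker $i$ is *light* on an input if, in total, it uses at most $cN_id^{\omega-1}$ gates and publishes at most $cN_id$ values. The second allowance is a constant fraction of its input size.

**Theorem 3.2.** Suppose that $N_i\ge40d$ for all $i$, and fix nonzero $x,y\in\mathbb R^d$.

1. If a $D$-round protocol computes $x^\top\mathbb Py$ on a nonempty open set of inputs of either kind, then on some input in that set at most $2D$ workers are light.
2. For $1\le D\le M/2$, there is a $D$-round protocol for $x^\top S_Ly$ in which $2D$ workers use $O(N_id)$ gates and publish at most $d+1$ values. The others use $O(N_id^{\tau-1})$ gates and publish $d^2+d$ values.

See Appendix A.4 for the proof. For equal chunks that each publish at most $cN_id$ values, the worst-case total work is therefore at least

$$
c\,(1-2D/M)\,Nd^{\omega-1}.
$$

Once $N_i\ge2d/c$, part 2 respects this communication limit, with work $O(Nd+(1-2D/M)Nd^{\tau-1})$.

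If $\omega>2$ and $d$ is large, the number $2D$ is exact. In that case $M/2$ rounds permit linear work, while $M/4$ rounds already force an overhead of order $d^{\omega-2}$. Diagonal recurrences have no such overhead, since one round and linear work suffice for a row.

### 3.3 A higher-order solver of smaller depth

Discretizing bounded drivers on a uniform grid of $[0,1]$ gives increments of size $O(1/L)$. In this regime, truncated series of iterated sums let us merge many flows at once.

**Theorem 3.3.** Fix $V>0$ and $a>1$. Suppose that $\|A_tB_t^\top\|+\|\tilde A_tB_t^\top\|\le V/L$ for all $t$, in spectral norm. A circuit with $O(Nd^{\tau-1})$ gates and depth

$$
O(\log L+\log^2d)
$$

computes $S_L$ within $(1+\|S_0\|)L^{-a}$. The constants depend only on $V,a,\tau$. For large $L$, depth $\log_2L$ is necessary.

The depth is thus optimal up to a constant when $\log L\ge\log^2d$. The truncation is the discrete form of the higher-order Euler scheme of rough path theory [16]. The saving comes from how it is scheduled, as described in Appendix A.5.

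### 3.4 Decoding

An *online* circuit runs in $L$ phases. Phase $t$ may read $S_0$, the inputs of steps up to $t$, and earlier gates. It must produce $o_t$.

**Theorem 3.4.** Let $L\ge80d$. An online circuit evaluates (1) with $O(L(d^2+Rd^{\tau-1}))$ gates and carries $O(d^2)$ numbers between phases. Every online circuit that is correct on all general inputs has $\Omega(L(d^2+Rd^{\omega-1}))$ gates.

Since $\omega\le9/4$, every rank up to $d^{3/4-\varepsilon}$ can be decoded at the amortized cost $O(d^2)$ of rank one. The proof, in Appendix A.6, uses deferred updates as in [17] and a counting argument of the kind in [18].

## 4 Numerics

We report no experiments. The bounds count operations on real numbers, and the lower bounds on work concern exact answers. The constant $c$ is not optimized, and we claim no speedup at the head dimensions used today. With $\tau=3$, the algorithm of Theorem 3.1 consists of ordinary batched matrix products, masks and additions (Appendix B).

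## 5 Conclusions and Future Directions

For $N\ge40d$, the exact cost of the low-rank delta rule is now determined up to $d^{o(1)}$. Any algorithm with $O(Nd^{\gamma-1})$ operations proves $\omega\le\gamma$. Two questions remain open here.

- **Unrestricted circuits.** Theorem 3.2 needs a communication limit, because a free aggregator could otherwise receive the whole input. Does one entry have the same cost in every circuit of polylogarithmic depth?
- **Approximation.** How large an error must be allowed before the work falls below $Nd^{\omega-1}$?

## Appendix A. Theoretical Proofs

Put

$$
\ell=\lceil d/R\rceil,\qquad n=\lfloor d/4\rfloor,\qquad m=\lfloor L/(20\ell)\rfloor.
$$

Then $d\le\ell R<2d$, $n\ge d/7$ and $m\ge N/(80d)$. Since $\omega\le3$,

$$
cNd<\frac{mn^2}{96},\qquad cNd^{\omega-1}<\frac{mn^\omega}{192}. \tag{3}
$$

We use two standard facts [19, Chapter 15]. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$. Recursing on a fixed bilinear algorithm multiplies $b\times b$ matrices with $O(b^\tau)$ gates, in depth $O(\log 2b)$.

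### A.1 The block algorithm

*Proof of Theorem 3.1(1).* Pad with zero updates and split the sequence into $O(N/d)$ blocks of $\ell$ steps. Put $Y_t=S_{t-1}A_t+\tilde A_t$, so that $S_t=S_{t-1}+Y_tB_t^\top$.

Consider a block with incoming state $S$. Concatenate its matrices into $A,\tilde A,B,Y\in\mathbb R^{d\times\ell R}$. Let $C$ have blocks $C_{jt}=B_j^\top A_t$ for $j<t$, and zero blocks otherwise. Then $Y=SA+\tilde A+YC$, so

$$
Y=(SA+\tilde A)T,\qquad T=(I-C)^{-1}. \tag{4}
$$

The matrix $I-C$ is unit upper triangular. Invert it recursively by

$$
\begin{pmatrix}F&G\\0&H\end{pmatrix}^{-1}
=\begin{pmatrix}F^{-1}&-F^{-1}GH^{-1}\\0&H^{-1}\end{pmatrix}.
$$

This takes $O(d^\tau)$ gates and depth $O(\log^2d)$, without divisions.

The block acts by $S\mapsto SP+H$, where $P=I+ATB^\top$ and $H=\tilde ATB^\top$. These maps compose by $(P,H)(P',H')=(PP',HP'+H')$. A prefix scan [7] gives all boundary states with $O(N/d)$ compositions in $O(\log(N/d))$ layers.

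Equation (4) now gives every $Y_t$. Within a block, the readouts $o_t=Sq_t+\sum_{j\le t}Y_jB_j^\top q_t$ take three further products and a mask. Finally, $W_t$ is $Y_t$ for $S_0=I$, $\tilde A=0$, and $U_t$ is $Y_t$ for $S_0=0$.

The total is $O(Nd^{\tau-1})$ gates and depth $O(\log d\,\log N)$. The stored arrays have $O(d^2)$ entries per block. ∎

### A.2 Derivatives and tensor rank

Let $X=(X_1,\dots,X_m)$, $Y$ and $Z$ be three groups of variables, each ranging over $(\mathbb R^{n\times n})^m$. Define the trilinear form

$$
\mathcal T=\sum_{i=1}^m\operatorname{tr}(X_iY_iZ_i).
$$

The *rank* of a trilinear form is the least number of products of three linear forms, one in each group, that sum to it. Over $\mathbb C$, the forms of *border rank* at most $r$ are the Zariski closure of those of rank at most $r$. We need two classical theorems.

- **Schönhage's inequality** [14, 19]. For all $m,n\ge1$, the border rank of $\mathcal T$ is at least $mn^\omega$.
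- **Borel's fixed point theorem** [21]. A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.

For a smooth function $g(X,Y,Z)$, write $g_X,g_{XY},g_{XYZ}$, and so on, for its derivatives at the origin, viewed as multilinear forms. The next lemma is a version of the arguments in [13, 20].

**Lemma A.1.** Substitute for each input of an $s$-gate circuit a smooth function of just one of $X,Y,Z$, so that the circuit is defined at the origin. There is a linear space $\mathcal V$ of trilinear forms, all of rank at most $12s$, with these properties.

1. If $g,g'$ are nodes, then $g_{XYZ}$ and $(gg')_{XYZ}$ lie in $\mathcal V$.
2. If $g$ is a node and $\theta$ is any smooth function, then
$$
\big(\theta\,(g-g(0))\big)_{XYZ}\in\mathcal V+\theta_{YZ}g_X+\theta_{XZ}g_Y+\theta_{XY}g_Z.
$$

*Proof.* Let $V_{XY}$ be spanned by the forms $a^p_Xa^q_Y$, where $\phi(a^1,a^2)$ is a gate and $p,q\in\{1,2\}$. There are at most $4s$ of them. Define $V_{XZ}$ and $V_{YZ}$ likewise. Let $\mathcal V$ be spanned by the products of an element of one of these spaces with a linear form in the remaining group. Collecting terms by the $12s$ generators gives the rank bound.

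All mixed derivatives of inputs vanish. For a gate $g=\phi(a^1,a^2)$, the chain rule gives

$$
g_{XY}=\sum_p\phi_pa^p_{XY}+\sum_{p,q}\phi_{pq}a^p_Xa^q_Y,
$$

$$
g_{XYZ}=\sum_p\phi_pa^p_{XYZ}
+\sum_{p,q}\phi_{pq}\big(a^p_{XY}a^q_Z+a^p_{XZ}a^q_Y+a^p_{YZ}a^q_X\big)
+\sum_{p,q,r}\phi_{pqr}a^p_Xa^q_Ya^r_Z.
$$

By induction, every node has $g_{XY}\in V_{XY}$, $g_{XZ}\in V_{XZ}$, $g_{YZ}\in V_{YZ}$ and $g_{XYZ}\in\mathcal V$.

Now expand a product by the Leibniz rule. Every term in which a node is differentiated at least twice lies in $\mathcal V$. For $gg'$ this covers all terms. For $\theta\,(g-g(0))$ it leaves the three displayed terms and one that vanishes. ∎

We also need Schönhage's inequality to survive arbitrary linear constraints. The reduction to Borel-fixed subspaces follows Landsberg and Michałek [22].

**Lemma A.2.** Restrict $X,Y,Z$ to three subspaces, each of codimension at most $mn^2/96$. The restriction of $\mathcal T$ has rank at least $mn^\omega/16$.

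*Proof.* Let the rank be $r$, and complexify. Consider all triples of subspaces of the given dimensions on which $\mathcal T$ has border rank at most $r$. They form a nonempty Zariski closed subset of a product of Grassmannians, because in each standard chart the restricted form depends polynomially on the coordinates.

Invertible upper triangular matrices $f_i,g_i,h_i$ act by

$$
(X_i,Y_i,Z_i)\mapsto(f_iX_ig_i^{-1},\ g_iY_ih_i^{-1},\ h_iZ_if_i^{-1}).
$$

This action preserves $\mathcal T$, so by Borel's theorem our set contains a fixed triple.

In each group of variables, the diagonal subgroup acts on the matrix units by distinct characters. Each fixed subspace is therefore spanned by matrix units. If it contains position $(a,b)$ of some matrix, invariance gives it all positions $(a',b')$ of that matrix with $a'\le a$ and $b'\ge b$. Hence a missing position $(a,b)$ forces at least $(n+1-a)b$ missing positions in that matrix.

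Let $J=\{a: a\ge n/4,\ n+1-a\ge n/4\}$, so that $|J|\ge n/2$. Call $i$ *bad* if a position in $J\times J$ is missing from $X_i$, $Y_i$ or $Z_i$. Each bad index accounts for at least $n^2/16$ missing positions, and at most $mn^2/32$ are missing altogether. So at most $m/2$ indices are bad.

Restrict further to the $J\times J$ submatrices at the other indices. Schönhage's inequality gives $r\ge(m/2)(n/2)^\omega\ge mn^\omega/16$. ∎

### A.3 Matrix products inside the flow

Divide the first $20m\ell$ steps into $10m$ *windows* of $2\ell$ steps. Call an input *regular* if all transitions are invertible and, for each window, the map from its inputs to its propagator has surjective differential.

**Lemma A.3.** For both kinds of input, the regular inputs form a dense open set.

*Proof.* A symmetric matrix with spectrum in $(0,1)$ equals $\prod_{j=1}^d(I-\beta_j\mathbf k_j\mathbf k_j^\top)$ for orthonormal keys and $\beta_j\in(0,1)$. Grouping the keys $R$ at a time also writes it as $\ell$ general steps. Thus, for either kind of input, a window realizes $G_1G_2F$ for any two such matrices $G_1,G_2$. Here $F$ is a fixed invertible product of any unused factors.

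Take $G_1=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with distinct entries, and $G_2=I/2$. The differential of the product sends symmetric $H_1,H_2$ to $H_1/2+G_1H_2$. Its antisymmetric part has entries $(\lambda_a-\lambda_b)(H_2)_{ab}/2$, so it can be chosen freely. Then $H_1$ sets the symmetric part. The image of the window map therefore has nonempty interior.

By Sard's theorem, the window map is a submersion somewhere. It is analytic on a connected manifold, so it is a submersion on a dense open set. Invertibility is also a dense open condition. ∎

The next construction uses the commutator identity of Ben-Or and Cleve [23].

**Lemma A.4.** Let $z$ be regular, and let $G\in\mathbb R^{d\times d}$ have rank $n$. There is a smooth family of inputs $\zeta(X,Y,Z)$, defined near the origin, with $\zeta(0)=z$, such that each input coordinate depends on only one group and

$$
\mathbb P(\zeta)=\mathbb P(z)+\Gamma(X,Y,Z),
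$$

where $\Gamma$ is trilinear and $\operatorname{tr}(G\Gamma)=\mathcal T$.

*Proof.* The matrix $G'=\mathbb P(z)G$ has rank $n$. Its kernel and image both have dimension at most $d-n$, so a generic $n$-dimensional subspace meets each trivially. Let the columns of $\iota_1\in\mathbb R^{d\times n}$ span such a subspace, and put $\iota_4=G'\iota_1$.

The columns of $\iota_1,\iota_4$ are independent. Since $4n\le d$, they extend to a basis containing two more blocks $\iota_2,\iota_3$ of $n$ columns. Let $\iota_p^*$ be the corresponding rows of the dual basis. Then $\iota_p^*\iota_q=\delta_{pq}I_n$ and $\iota_4^*G'\iota_1=I_n$.

Write $E_{pq}(C)=I+\iota_pC\iota_q^*$. For distinct $p,q,r$, expansion gives

$$
E_{pr}(CC')=E_{pq}(C)\,E_{qr}(C')\,E_{pq}(-C)\,E_{qr}(-C').
$$

Apply this to $E_{14}((X_iY_i)Z_i)$, and then to the two factors $E_{13}(\pm X_iY_i)$. This writes $E_{14}(X_iY_iZ_i)$ as ten factors of the forms $E_{12}(\pm X_i)$, $E_{23}(\pm Y_i)$ and $E_{34}(\pm Z_i)$. Concatenating over $i$ gives

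$$
E^{(1)}\cdots E^{(10m)}=E_{14}\Big(\sum_iX_iY_iZ_i\Big).
$$

Each $E^{(j)}$ depends on one group and equals $I$ at the origin.

Let $F_j$ be the propagator of the first $j$ windows at $z$, with $F_0=I$. By regularity, each window map has a smooth local right inverse through its part of $z$. Use it to give window $j$ the propagator $F_{j-1}^{-1}E^{(j)}F_j$, and leave the remaining steps unchanged. The product telescopes to $E^{(1)}\cdots E^{(10m)}\mathbb P(z)$. Hence

$$
\Gamma=\iota_1\Big(\sum_iX_iY_iZ_i\Big)\iota_4^*\,\mathbb P(z).
$$

Cyclicity of the trace and $\iota_4^*G'\iota_1=I_n$ give $\operatorname{tr}(G\Gamma)=\mathcal T$. ∎

*Proof of Theorem 3.1(2).* Choose a regular $z$ in the open set. Let $G$ project onto the first $n$ coordinates, and substitute the family of Lemma A.4 into a circuit with $s$ gates.

In each of the three cases, $\operatorname{tr}(G\mathbb P)$ is a constant plus a linear combination of nodes and products of two nodes. For the $W_t$, this follows from (2). Its mixed third derivative is $\mathcal T$, so Lemma A.1 gives $12s\ge\operatorname{rank}\mathcal T\ge mn^\omega$. Now apply (3). ∎

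### A.4 Rounds of communication

We first show that a light worker reveals its propagator only along a few directions. As in [24], we extract matrix multiplication from a function known only to vanish on a given set.

**Lemma A.5.** Let a circuit with at most $cNd^{\omega-1}$ gates be defined near a regular input $z$. Let $\sigma_1,\dots,\sigma_h$, with $h\le cNd$, be nodes whose differentials at $z$ are independent. Let $\mathcal F$ be their common level set through $z$. Suppose that $\mathbb P|_{\mathcal F}$ has constant rank near $z$, and put $\mathcal E=d\mathbb P_z(T_z\mathcal F)$.

Then there are subspaces $\mathcal L,\mathcal R\subset\mathbb R^d$ of dimension less than $n$ such that

$$
u\notin\mathcal L,\ v\notin\mathcal R\quad\Longrightarrow\quad u^\top\mathcal Ev\ne\{0\}.
$$

*Proof.* Take a maximal family of pairs $(u_j,v_j)$ with $u_j^\top\mathcal Ev_j=\{0\}$, the $u_j$ independent and the $v_j$ independent. If it has fewer than $n$ members, the two spans serve as $\mathcal L$ and $\mathcal R$.

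Otherwise $G=\sum_{j=1}^nv_ju_j^\top$ has rank $n$, and $\operatorname{tr}(GE)=0$ for all $E\in\mathcal E$. By the constant rank theorem, $\mathbb P$ maps a neighbourhood of $z$ in $\mathcal F$ onto a submanifold with tangent space $\mathcal E$ at $\mathbb P(z)$. Choose a smooth function $\Psi$ that vanishes on this submanifold and has differential $\operatorname{tr}(G\,\cdot)$ at $\mathbb P(z)$.

The function $\Psi\circ\mathbb P$ vanishes on $\mathcal F$ near $z$. The $\sigma_j$ extend to local coordinates, so Hadamard's lemma gives smooth functions $\theta_j$ with

$$
\Psi\circ\mathbb P=\sum_{j=1}^h\theta_j\,\big(\sigma_j-\sigma_j(z)\big)
$$

on a full neighbourhood of $z$.

Substitute the family of Lemma A.4 for this $G$. The left side becomes $\mathcal T+O(\|(X,Y,Z)\|^6)$, so its mixed third derivative is $\mathcal T$. Restrict $X$ to $\bigcap_j\ker(\sigma_j)_X$, and restrict $Y$ and $Z$ likewise. Each codimension is at most $h$.

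By Lemma A.1(2), the restricted form has rank at most $12cNd^{\omega-1}$. By (3), this is less than $mn^\omega/16$, while $h<mn^2/96$. This contradicts Lemma A.2. ∎

The adversary below treats messages as smooth maps, as Abelson does [25]. It advances one worker per round, as in pointer chasing [26].

*Proof of Theorem 3.2(1).* Write $z_i$ for the input of chunk $i$ and $P_i(z_i)$ for its propagator. Put

$$
u_i^\top=x^\top P_1\cdots P_{i-1},\qquad v_i=P_{i+1}\cdots P_My.
$$

For $j=0,\dots,D$, we construct a nonempty product $\mathcal F=\prod_i\mathcal F_i$ inside the given open set. Each $\mathcal F_i$ is a submanifold of regular inputs of chunk $i$, and the following hold.

**(a)** The transcript of the first $j$ rounds is constant on $\mathcal F$. It determines the set $\Lambda_j$ of workers still within both allowances after round $j$.

**(b)** For $i\in\Lambda_j$, the manifold $\mathcal F_i$ is locally a level set of some nodes published by worker $i$, with independent differentials. Here the worker's circuit is frozen as the transcript prescribes, so its nodes are smooth functions on a neighbourhood of $\mathcal F_i$.

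**(c)** For $i\in\Lambda_j$, at every point of $\mathcal F$, the space $\mathcal E_i=dP_i(T_{z_i}\mathcal F_i)$ satisfies:

- $\dim(u_i^\top\mathcal E_i)\ge n$, if at least $j$ members of $\Lambda_j$ precede $i$;
- $\dim(\mathcal E_iv_i)\ge n$, if at least $j$ members of $\Lambda_j$ follow $i$;
- $u_i^\top\mathcal E_iv_i\ne\{0\}$, if both hypotheses hold.

*Start.* For $j=0$, use Lemma A.3 to take a product of open sets of regular inputs. Then $\mathcal E_i=\mathbb R^{d\times d}$ and $u_i,v_i\ne0$, so (a)–(c) hold.

*New messages.* Suppose that $\mathcal F$ has been constructed for $j$. By (a), the circuits and published nodes of round $j+1$ are fixed, and so is $\Lambda_{j+1}\subseteq\Lambda_j$.

For $i\in\Lambda_{j+1}$, let $\mu_i(z_i)$ be the new message. Shrink $\mathcal F_i$ to a nonempty open subset on which both $\mu_i$ and $(\mu_i,P_i)$ have constant rank. This preserves (a)–(c). The spaces

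$$
\mathcal E_i'(z_i)=dP_i\big(T_{z_i}\mathcal F_i\cap\ker d\mu_i\big)
$$

then have constant dimension and vary smoothly.

Near any point, a level set of $\mu_i$ in $\mathcal F_i$ is cut out by the nodes from (b), together with a maximal set of components of $\mu_i$ whose differentials are independent on $T\mathcal F_i$. The map $P_i$ has constant rank on this level set. Lemma A.5, applied to chunk $i$, gives subspaces $\mathcal L_i,\mathcal R_i$ for $\mathcal E_i'$. **They depend only on $z_i$.**

*Density.* Consider the conditions in (c) for $j+1$, with $\mathcal E_i'$ in place of $\mathcal E_i$. Each defines an open subset of $\mathcal F$. We show that each is dense.

Suppose that at least $j+1$ members of $\Lambda_{j+1}$ precede $i\in\Lambda_{j+1}$, and let $i'$ be the last of them. At least $j$ members of $\Lambda_j$ precede $i'$. By (c) and invertibility of the propagators, the map $z_{i'}\mapsto u_i$ has rank at least $n$ everywhere on $\mathcal F_{i'}$.

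Keep all other coordinates fixed, so that $\mathcal L_i$ is fixed. Since $\dim\mathcal L_i<n$, an arbitrarily small change of $z_{i'}$ ensures $u_i\notin\mathcal L_i$. Every $v$ annihilated by $u_i^\top\mathcal E_i'$ then lies in $\mathcal R_i$, and therefore

$$
\dim(u_i^\top\mathcal E_i')>d-n\ge n.
$$

This proves density for the first condition, and the second is symmetric. For the third, move one coordinate on each side of $i$. These moves independently ensure $u_i\notin\mathcal L_i$ and $v_i\notin\mathcal R_i$.

*Fixing the round.* Choose $z$ in the intersection of these finitely many dense open sets. For $i\in\Lambda_{j+1}$, replace $\mathcal F_i$ by a neighbourhood of $z_i$ in its level set of $\mu_i$. For every other $i$, replace it by $\{z_i\}$. If the neighbourhoods are small enough, (a)–(c) hold for $j+1$.

*Conclusion.* After round $D$, the answer is constant on $\mathcal F$. If $|\Lambda_D|\ge2D+1$, its $(D+1)$-st member $i$ satisfies $u_i^\top\mathcal E_iv_i\ne\{0\}$. Then $x^\top\mathbb Py=u_i^\top P_iv_i$ has a nonzero derivative along $\mathcal F_i$, a contradiction. So at most $2D$ workers are light on the inputs in $\mathcal F$. ∎

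*Proof of Theorem 3.2(2).* In round $j$, worker $j$ advances the row $r_t=x^\top S_t$ across its chunk and publishes the result.

In the same round, worker $M+1-j$ pulls a functional $r\mapsto rv+\gamma$ backwards across its chunk and publishes $(v,\gamma)$. The last worker starts from $(y,0)$, and one backward step is

$$
(v,\gamma)\mapsto\big(v+A_tB_t^\top v,\ \gamma+x^\top\tilde A_tB_t^\top v\big).
$$

Both passes cost $O(Rd)$ per step.

In round one, each remaining worker computes its map $S\mapsto SP_i+H_i$ by Appendix A.1 and publishes $P_i$ and $x^\top H_i$. The transcript then determines $x^\top S_Ly$, with $O(Md^2)$ further operations. ∎

### A.5 The higher-order solver

**Lemma A.6.** Given $2^h$ matrices $\Delta_i$ of order $2d$, the iterated sums

$$
e_j=\sum_{i_1<\dots<i_j}\Delta_{i_1}\cdots\Delta_{i_j},\qquad1\le j\le k,
$$

can be computed with $O(2^hk^2d^\tau)$ gates in depth $2h+O(k\log(kd))$.

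*Proof.* On a binary tree, combine the sums $e',e''$ of the two children by Chen's identity,

$$
e_j=(e_j'+e_j'')+\sum_{0<i<j}e_i'e_{j-i}''.
$$

Each vertex uses $O(k^2)$ matrix products. The last sum takes depth $\delta=O(\log(kd))$ and involves only orders below $j$. By induction, $e_j$ at height $h$ is available at time $2h+(j-1)\delta$. ∎

*Proof of Theorem 3.3.* If $L<d^2$, or if $L$ is bounded in terms of $V$ and $a$, Theorem 3.1 already has depth $O(\log^2d)$. So assume that $L\ge d^2$ is large, and put $\lambda=\log_2L$.

Represent $S\mapsto SP+H$ by the matrix $\left(\begin{smallmatrix}P&0\\H&I\end{smallmatrix}\right)$, acting on the right of $(S\ \ I)$. Every step is within $V/L$ of the identity. It suffices to approximate the product of all steps within $L^{-a}$.

Compute the block flows of Appendix A.1 exactly, in depth $O(\log^2d)$. Pad their number to $2^{p_0}<2L/\ell$ with identities. Then $\lambda/2\le p_0\le\lambda+1$. At level $p\le p_0$, each of the $2^p$ dyadic intervals has at most $2L2^{-p}$ steps. Its exact flow $Q$ therefore satisfies

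$$
\|Q-I\|\le e^{2V2^{-p}}-1\le\kappa2^{-p},\qquad\kappa=e^{2V}.
$$

We maintain approximations with $\|\hat Q-Q\|\le\eta2^{-p}$ and $\eta\le1$, starting from $p=p_0$ and $\eta=0$. While $p>\sqrt\lambda$, pass to level $p'=\lceil p/2\rceil$ as follows. In each group of $2^{p-p'}$ matrices, put $\Delta_i=\hat Q_i-I$ and replace the product by

$$
I+e_1+\dots+e_k,\qquad k=\lceil4(a+3)\lambda/p\rceil.
$$

*Error.* The norms of the $\Delta_i$ in a group sum to at most $\rho=(\kappa+1)2^{-p'}$. For large $L$, we have $\rho\le2^{-p/4}$. Since $\|e_j\|\le\rho^j/j!$, the truncation error is at most

$$
\rho^k\le L^{-a-3}\le L^{-a-1}2^{-p'}.
$$

By telescoping, the earlier errors contribute at most $e^\rho2^{p-p'}\eta2^{-p}\le3\eta2^{-p'}$. So a stage replaces $\eta$ by $3\eta+L^{-a-1}$. There are $O(\log\lambda)$ stages, and hence $\eta\le\lambda^{O(1)}L^{-a-1}\le1$ throughout.

When $p\le\sqrt\lambda$, multiply the remaining matrices on a binary tree. The final error is at most $e^{\kappa+1}\eta\le L^{-a}$.

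*Cost.* The values of $p$ decrease geometrically. Over all stages, $\sum p=O(\lambda)$ and $\sum k=O(\sqrt\lambda)$. By Lemma A.6, the stages and the final tree have depth

$$
O\big(\lambda+\sqrt\lambda\,\log(\lambda d)\big)=O(\lambda+\log^2d).
$$

Their size is at most a constant times

$$
d^\tau\sum_{p=1}^{p_0}2^p(\lambda/p)^2=O(2^{p_0}d^\tau)=O(Nd^{\tau-1}).
$$

*Lower bound.* Start from the zero input. Changing any single step can change the $(1,1)$ entry of $S_L$ by $V/L$, which exceeds $2L^{-a}$ for large $L$. That output must depend on at least $L$ inputs, so it has depth at least $\log_2L$. ∎

### A.6 Decoding

*Proof of Theorem 3.4.* Store the state at the last block boundary and the at most $\ell$ updates received since. Answer a query by applying

$$
S_tq=S_{t-1}(q+A_tB_t^\top q)+\tilde A_tB_t^\top q
$$

repeatedly until the stored state is reached. This costs $O(\ell Rd+d^2)=O(d^2)$. After every $\ell$ steps, update the stored state by (4), at cost $O(d^\tau)$. Since $\ell\ge d/R$, the upper bound follows.

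For the first lower bound, set $S_0=I$ and $\tilde A=0$. Let the last $d$ steps have zero updates and query the standard basis. The circuit then computes the propagator of the first $L-d$ steps. As $(L-d)R\ge N/2\ge40d$, Theorem 3.1 gives at least $cNd^{\omega-1}/2$ gates.

For the second, set all updates to zero and let $S_0$ vary. Suppose that phase $t$ has $s_t$ gates, and fix the earlier queries. The output of this phase is a function of $q_t$ and at most $2s_t+d$ older nodes. These nodes are continuous functions of $S_0$. They determine $S_0q_t$ for every $q_t$, so they determine $S_0$. By invariance of domain, $2s_t+d\ge d^2$. Summing over $t$ gives $\Omega(Ld^2)$, and the larger of the two bounds proves the claim. ∎

## Appendix B. Pseudocode

```
flow(A, Atilde, B, S0):                         # Theorem 3.1
    split the steps into blocks of ceil(d/R)
    for each block, in parallel:
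        C = strictly block-upper part of B^T A
        T = inverse(I - C)                      # recursive halving
        P = I + A T B^T
        H = Atilde T B^T
    scan with (P,H)(P',H') = (P P', H P' + H')
    for each prefix (P,H), in parallel:
        boundary state = S0 P + H
    for each block with incoming state S, in parallel:
        Y = (S A + Atilde) T                    # gives W, U, readouts
    return the last boundary state and all Y
```
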